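# A Lower Bound for Sampling-Based Synthesis over Arbitrary Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic synthesis engine can be idealized as a learner that draws each candidate from a fixed prior, conditioned on the counterexamples seen so far. We ask whether a well-chosen hypothesis space and prior make this learner converge in polynomially many rounds. For linear threshold functions on $d$ bits the answer is no, under a mild assumption on the prior. There is a bound $M=2^{\Theta(d^{1/5})}$ with the following property. For every prior over arbitrary Boolean functions that gives each threshold function mass at least $2^{-M}$, some specification realized by a threshold function takes at least $M/2$ rounds in expectation. This holds for every teacher that returns one counterexample per round, however helpful. We derive a similar bound for Occam learners whose complexity ordering has subexponentially many levels, up to $M^{1/3}$, and whose ties are broken arbitrarily.

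## 1 Introduction

Counterexample-guided inductive synthesis (CEGIS) [19] alternates between a learner, which proposes a candidate that fits the examples collected so far, and a teacher, which accepts the candidate or refutes it. Löding, Madhusudan, and Neider [13] formalized this loop as an *abstract learning framework* (ALF). They observed that many engines converge because they have a fixed bias on hypotheses. In their *Occam learners* the bias is an ordering, and the learner proposes a least consistent hypothesis. Stochastic engines [1, 17, 18] express their bias through a distribution instead. The idealized form of such an engine is a *sampling learner*, which draws a hypothesis from a fixed prior conditioned on the current sample.

The convergence theorems of [13] do not address the number of rounds, and slow instances are easy to find for any particular natural bias. A slow instance, however, can often be repaired. The designer of an engine may change the prior, and may also add hypotheses whose only purpose is to provoke informative counterexamples. In query learning this second freedom is decisive. Majority votes of consistent concepts learn any finite class in logarithmically many rounds [2, 12], and a vote of $O(d)$ random consistent concepts suffices on $d$-bit inputs [6]. One might therefore hope to build such votes into the hypothesis space once and for all, give them enough weight, and obtain a fast sampling learner.

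The goal of this paper is to show that this hope fails for a single linear inequality. Threshold functions on $d$ bits can be learned in polynomially many rounds and in polynomial time [15], so the failure is due to the learner and not to the problem.

**Slow convergence:** Our main theorem concerns the prior alone. Let $M=2^{\Theta(d^{1/5})}$, and take any prior over Boolean functions in which every threshold function has mass at least $2^{-M}$. Then there is a set $S$ of examples, labeled by a threshold function, such that after conditioning on *any* $M$ of them, the probability of satisfying all of $S$ is still below $1/M$. No choice of counterexamples can therefore help the sampling learner on the specification $S$. The assumption on the prior holds for every description-length prior in which threshold functions have descriptions of at most $M$ bits.

Earlier lower bounds that we know of work differently. Approximate fingerprints [3] exploit a restricted hypothesis space and disappear when the space is enlarged. The bounds of Feldman et al. [10] for invariant inference and of Padhi et al. [16] for expressive grammars concern problems that are hard for every learner in the respective model. The topological bounds of Chase et al. [7] on stable learning allow arbitrary hypotheses, but grow with the primal and dual VC dimensions, which are $O(d)$ for threshold functions. On the positive side, Maass [14] showed that random consistent hypotheses make few mistakes on a sequence of examples fixed in advance. That guarantee does not transfer to a teacher who responds to the candidate.

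**The argument:** Suppose that a prior has no hard specification. Then it must give substantial mass to hypotheses that capture the consensus of other hypotheses. We apply this repeatedly to approximations of nearby inequalities. If neighboring inequalities are approximated by different hypotheses, their consensus has much larger mass. If they are approximated by the same hypotheses, those hypotheses are more accurate than we had assumed. Neither mass nor accuracy can improve forever.

The difficulty is that an arbitrary hypothesis need not behave like an inequality. Accuracy improves only outside a small set of exceptional inputs, and these exceptions can multiply at each of about $M$ steps. We control them by inserting Gaussian smoothing steps whose widths follow the sequence $1,2,1,4,1,2,1,8,\dots$.

## 2 Sampling Learners in Abstract Learning Frameworks

We use the ALF of positive and negative examples over a finite domain $X$. Concepts are the functions $X\to\{0,1\}$. A *sample* is a set of labeled examples $(x,b)\in X\times\{0,1\}$, and samples are joined by union. We write $h\models S$ if $h(x)=b$ for all $(x,b)\in S$. The hypothesis space is any countable set of representations of concepts.

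A sample $S$ also serves as a *specification*, whose targets are the concepts that satisfy it. A teacher must be *honest*, which means that her examples are satisfied by all targets. If $S$ has a target, this says exactly that her examples belong to $S$. We consider teachers that return one violated example per round. They may be randomized and may depend on the whole history.

**Definition 1 (Sampling learner).** A *prior* $\pi$ is a probability distribution on the hypothesis space. We identify it with the induced distribution on concepts, and for a sample $T$ we put
$$\pi(T)=\sum_{h\models T}\pi(h).$$
On the current sample $T$, the *sampling learner* for $\pi$ proposes a fresh draw from $\pi$ conditioned on $h\models T$.

For $T\subseteq S$, this proposal meets the specification $S$ with probability $\pi(S)/\pi(T)$. The learner thus converges almost surely whenever $\pi(S)>0$. Its speed is governed by the following notion.

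**Definition 2 (Hard specification).** A specification $S$ with $\pi(S)>0$ is *$M$-hard* for $\pi$ if $\pi(S)<\pi(T)/M$ for every $T\subseteq S$ with $|T|\le M$.

**Lemma 1.** *Let $S$ be $M$-hard for $\pi$. With every teacher, the sampling learner converges within $r\le M$ rounds with probability at most $r/M$. The expected number of rounds is at least $M/2$.*

*Proof.* In each of the first $M$ rounds, the current sample is a subset of $S$ of size at most $M$. Given the history, the round succeeds with probability below $1/M$. A union bound gives the first claim, and the expectation is at least $\sum_{r=0}^{M}(1-r/M)\ge M/2$. ∎

The next example shows how hardness can depend on the hypothesis space.

*Example 1.* Let $\pi$ be uniform on the singleton subsets of $X$, and let $S$ label all points but one as negative. Then $\pi(S)/\pi(T)=1/(|X|-|T|)$, and the learner needs $\Omega(|X|)$ rounds. Now add the empty set as a hypothesis, with mass $1/2$. Until a positive example appears, the learner proposes the empty set with probability at least $1/2$. This proposal is either accepted or answered by a positive example, which identifies the singleton. Every specification realized by a singleton is now solved in $O(1)$ expected rounds.

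We show that no such repair exists for the following class. Throughout, $n$ is a sufficiently large integer, and
$$k=\lfloor n^{1/5}/10\rfloor,\qquad M=2^k .$$
In particular, $M$ exceeds every fixed power of $n$. Let $U=\{-1,1\}^n$, whose elements we call *directions*, and let
$$X=U\times\{-M^4,\dots,M^4-1\}.$$

**Definition 3 (Admissible prior).** For $w\in\mathbb Z^n$ with $\|w\|_\infty\le M^3$, the *threshold concept* $c_w$ is given by $c_w(u,t)=1$ iff $\langle w,u\rangle\ge t$. A sample is *linear* if some threshold concept satisfies it. A prior is *admissible* if it gives every threshold concept mass at least $2^{-M}$.

Writing $t$ in binary identifies $X$ with $\{0,1\}^d$, where $d=n+4k+1$. Each $c_w$ is then a linear threshold function of these $d$ bits, and $M=2^{\Theta(d^{1/5})}$. An admissible prior may distribute its remaining mass over all Boolean functions in any way.

## 3 Slow Convergence of Sampling Learners

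**Theorem 1.** *For all sufficiently large $n$, every admissible prior has a linear specification that is $M$-hard. On this specification its sampling learner needs at least $M/2$ rounds in expectation, with every teacher that returns one example per round.*

This section proves the theorem. For a contradiction, fix an admissible prior $\pi$ such that
$$\text{every linear } S \text{ has a subset } T \text{ with } |T|\le M \text{ and } \pi(S)\ge \pi(T)/M. \tag{1}$$

We use three standard concentration inequalities [4]. Here $y$ is uniform on $U$, $\xi$ is a standard Gaussian vector in $\mathbb R^n$, and $x\ge0$. The *density* of $A\subseteq U$ is $|A|/2^n$.

- **(C1)** For $u\in U$, we have $\Pr[|\langle y,u\rangle|>x]\le 2e^{-x^2/(2n)}$. The same holds with $\xi$ in place of $y$.
- **(C2)** If $A\subseteq U$ has density $\alpha>0$, the points at Hamming distance at least $x$ from $A$ have density at most $e^{-x^2/n}/\alpha$.
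- **(C3)** If $f$ is $L$-Lipschitz, each of the events $f(\xi)\ge \mathbb Ef(\xi)+Lx$ and $f(\xi)\le \mathbb Ef(\xi)-Lx$ has probability at most $e^{-x^2/2}$.

### Pooling hypotheses

Assumption (1) enters only through the next lemma. It turns hypotheses that are usually right on each example into hypotheses that are right on all examples. The union bound in its proof is the familiar one behind centerpoints and Clarkson's algorithm [8].

**Lemma 2.** *Let $\mu$ be a measure on concepts with $\mu\le\pi$ pointwise and total mass $m$. Let $S$ be linear, and suppose that each example of $S$ is violated by concepts of total $\mu$-mass at most $m/(2M)$. Then $\pi(S)\ge m/(2M)$.*

*Proof.* Take $T$ from (1). The concepts that violate an example of $T$ have $\mu$-mass at most $m/2$. Hence $\pi(T)\ge m/2$. ∎

### Margins and costs

Let $Q_D=[-D,D]^n$. For a real vector $z\in Q_{M^3}$, a real *margin* $a$, and a set $E\subseteq U$ of *exceptional directions*, define the sample
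$$
\begin{aligned}
S(z,a,E)={}&\{((u,t),1) : (u,t)\in X,\ u\notin E,\ t\le\langle z,u\rangle-a\}\\
{}\cup{}&\{((u,t),0) : (u,t)\in X,\ u\notin E,\ t\ge\langle z,u\rangle+a\}.
\end{aligned}
$$
A concept satisfies this sample if it approximates the inequality of $z$ to within $a$ in every non-exceptional direction.

**Lemma 3.** *Let $z,w,z^+,z^-\in Q_{M^3}$ and $u\in U$.*

1. *If $a\ge n$, then $S(z,a,E)$ is linear.*
2. *If some concept satisfies the examples of $S(z,a,\emptyset)$ in direction $u$, then $a>-1$.*
3. *If $|\langle z-w,u\rangle|\le\varepsilon$, every example of $S(w,a+\varepsilon,\emptyset)$ in direction $u$ belongs to $S(z,a,\emptyset)$.*
4. *If $\langle z^+-w,u\rangle\ge\gamma$ and $\langle z^--w,u\rangle\le-\gamma$, every example of $S(w,a-\gamma,\emptyset)$ in direction $u$ belongs to $S(z^+,a,\emptyset)\cup S(z^-,a,\emptyset)$.*

*Proof.* For item 1, round $z$ to an integer vector. This changes each inner product by at most $n/2$. For item 2, if $a\le-1$, the point $(u,\lfloor\langle z,u\rangle\rfloor)$ receives both labels. It lies in $X$ because $nM^3<M^4$. Item 3 is immediate from the definition. For item 4, a positive example satisfies $t\le\langle w,u\rangle-a+\gamma\le\langle z^+,u\rangle-a$, and negative examples are treated in the same way using $z^-$. ∎

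We combine margin and mass in one quantity. Put
$$B=M^3,\qquad \lambda=2n,\qquad v_0=\lambda(M+1).$$

**Definition 4 (Cost).** A pair $(z,E)$ has *cost at most $v$* if there is an integer $j\ge0$, called a *witness*, with
$$\pi\big(S(z,\,v-\lambda j,\,E)\big)\ge B^{-j}.$$

Thus a factor $B$ in mass is worth $\lambda$ in margin. We record two consequences of Lemma 3.

- By item 1 and admissibility, $(z,\emptyset)$ has cost at most $v_0$ for every $z\in Q_{M^3}$, with witness $j=M$.
- By item 2, if $E\ne U$, then every witness satisfies $v-\lambda j>-1$. Hence $v>-1$. If also $v\le v_0$, the witness is one of at most $M+2\le 2M$ integers.

We will drive the cost at the origin below $-1$ while keeping $E\neq U$.

### Two ways to combine neighbors

An *exception map* is a Borel function $E$ from $\mathbb R^n$ to the subsets of $U$. It has density at most $\alpha$ if every $E(z)$ does. For an exception map $E$ and $\sigma>0$, define exception maps
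$$E^+(w)=\bigcup_{y\in U}E(w+40y),\qquad E^\sigma(w)=\{u:\Pr[u\in E(w+\sigma\xi)]>1/B\}.$$
The set $E^\sigma(w)$ need not contain $E(w)$. Smoothing forgets exceptions that are rare nearby.

Both steps below use the same construction. Let $E$ have density at most $1/4$, let $D\le M^3$, and suppose that $(z,E(z))$ has cost at most $v\le v_0$ for all $z\in Q_D$. Let $z$ be a random point that lies in $Q_D$ with probability $p_0>0$. There is a $j$ such that the event
$$G=\{z\in Q_D \text{ and } j \text{ is a witness for } (z,E(z))\}$$
has probability at least $p_0/(2M)$. Put $a=v-\lambda j$, $m=B^{-j}$, and $S_z=S(z,a,E(z))$. Then $a>-1$. Define the *averaged measure*
$$\mu(h)=\mathbb E\Big[\mathbf 1\{G\text{ and }h\models S_z\}\cdot\frac{m\,\pi(h)}{\pi(S_z)}\Big].$$
Since $\pi(S_z)\ge m$ on $G$, it has the following properties.

- **(A1)** Its total mass is at least $p_0m/(2M)$.
- **(A2)** $\mu(h)\le\pi(h)\Pr[G\text{ and }h\models S_z]$.
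- **(A3)** The concepts that violate an example $e$ have $\mu$-mass at most $m\Pr[G\text{ and }e\notin S_z]$.

The first step lowers the cost and creates a few new exceptions. Put $\eta=4M^{19}e^{-n/16}$.

**Lemma 4 (Descent).** *Let $40\le D\le M^3$ and $v\le v_0$. Let $E$ be an exception map such that $E^+$ has density at most $1/4$. Suppose that $(z,E(z))$ has cost at most $v$ for all $z\in Q_D$. Then there is an exception map $N$ of density at most $\eta$ such that $(w,E^+(w)\cup N(w))$ has cost at most $v-4\lambda$ for all $w\in Q_{D-40}$.*

*Proof.* The map $E$ also has density at most $1/4$. Fix $w\in Q_{D-40}$, and form the averaged measure $\mu$ for $z=w+40y$, with $y$ uniform on $U$. Here $p_0=1$. For a concept $h$, let $A_h$ be the set of $y$ for which $G$ holds and $h\models S_z$. Call $h$ *heavy* if $A_h$ has density at least $B^{-6}$, and *light* otherwise. By (A1), one of the two kinds has $\mu$-mass at least $m/(4M)$.

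*Case 1: the light concepts have mass at least $m/(4M)$.* Let $\mu'$ be $B^6\mu$ restricted to the light concepts. By (A2), $\mu'\le\pi$. Its mass is at least $B^6m/(4M)$.

The sample $S=S(w,a+\lambda,E^+(w))$ is linear, since $a+\lambda\ge n$. By Lemma 3(3), an example of $S$ in direction $u$ belongs to $S_z$ unless $|\langle y,u\rangle|>n/20$. By (A3) and (C1), the concepts that violate it have $\mu'$-mass at most
$$2e^{-n/800}B^6m\le \frac{B^6m}{8M^2}.$$
Lemma 2 gives $\pi(S)\ge B^6m/(8M^2)\ge B^{-(j-5)}$. In particular, $j\ge5$. Since $a+\lambda=(v-4\lambda)-\lambda(j-5)$, the claim holds with $N(w)=\emptyset$.

*Case 2: otherwise.* Let $\mu'$ be $\mu$ restricted to the heavy concepts, and let $m'\ge m/(4M)$ be its mass. Call $u$ *bad* for a heavy $h$ if $u$ or $-u$ has Hamming distance more than $n/4$ from $A_h$. By (C2), the bad directions of $h$ have density at most $2M^{18}e^{-n/16}$.

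Suppose that $u$ is neither bad for $h$ nor in $E^+(w)$. Then there are $y^+,y^-\in A_h$ with $\langle y^+,u\rangle\ge n/2$ and $\langle y^-,u\rangle\le-n/2$. Apply Lemma 3(4) with $z^\pm=w+40y^\pm$ and $\gamma=20n=10\lambda$. It shows that
$$h\text{ satisfies all examples of }S(w,a-10\lambda,\emptyset)\text{ in direction }u. \tag{2}$$
By the density bounds, at least one such pair $(h,u)$ exists. Hence $a-10\lambda>-1$ by Lemma 3(2).

Let $N(w)$ consist of the directions that are bad for heavy concepts of total $\mu'$-mass more than $m'/(2M)$. By Markov's inequality, its density is at most $\eta$. The sample
$$S=S\big(w,\,a-5\lambda,\,E^+(w)\cup N(w)\big)$$
is linear, since $a-5\lambda>5\lambda-1\ge n$. By (2), each of its examples is violated by $\mu'$-mass at most $m'/(2M)$. Lemma 2 gives $\pi(S)\ge m/(8M^2)\ge B^{-(j+1)}$. Since $a-5\lambda=(v-4\lambda)-\lambda(j+1)$, the claim follows.

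Finally, put $N(w)=\emptyset$ outside $Q_{D-40}$. Inside this cube, all choices can be made to depend only on the samples $S(w+40y,v-\lambda j,E(w+40y))$ for $y\in U$ and $0\le j\le M+1$. These are finitely many Borel functions of $w$ with finite range, so $N$ is Borel. ∎

The second step raises the cost and smooths the exceptions.

**Lemma 5 (Smoothing).** *Let $0<n\sigma\le D\le M^3$ and $v\le v_0$. Let $E$ have density at most $1/4$, and suppose that $(z,E(z))$ has cost at most $v$ for all $z\in Q_D$. Then $(w,E^\sigma(w))$ has cost at most $v+2\lambda+3\sigma\sqrt{kn}$ for all $w\in Q_{D-n\sigma}$.*

*Proof.* Form the averaged measure $\mu$ for $z=w+\sigma\xi$. Here $p_0\ge\Pr[\|\xi\|_\infty\le n]\ge1/2$. Thus $\mu\le\pi$, and $\mu$ has mass at least $m/(4M)$.

Put $\varepsilon=3\sigma\sqrt{kn}$. The sample $S=S(w,a+\lambda+\varepsilon,E^\sigma(w))$ is linear. On $G$, an example of $S$ in direction $u$ belongs to $S_z$ unless $u\in E(z)$ or $|\langle\sigma\xi,u\rangle|>\varepsilon$. The first event has probability at most $1/B$ because $u\notin E^\sigma(w)$. The second has probability at most $2e^{-9k/2}\le1/B$ by (C1).

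By (A3), the example is violated by $\mu$-mass at most $2m/B\le m/(8M^2)$. Lemma 2 gives $\pi(S)\ge m/(8M^2)\ge B^{-(j+1)}$, so $j+1$ is a witness for the stated cost. ∎

### Keeping the exceptions rare

We need about $M$ descent steps. Markov's inequality allows each smoothing step to multiply the density of exceptions by $B$, and the operation $E\mapsto E^+$ can multiply it by $2^n$. Estimating the steps one at a time is therefore useless.

Instead we follow the exceptions created at each step through all later steps. The schedule below ensures that exceptions of age $\ell$ have been smoothed at a width at least proportional to $\ell$. A further small step then has little effect on them.

Let $\nu(i)$ be the exponent of the largest power of two dividing $i$, and put
$$\sigma_0=\frac{\sqrt n}{2k^{3/2}},\qquad \sigma_i=2^{\nu(i)}\sigma_0\quad(i\ge1).$$
Given exception maps $N_1,N_2,\dots$, define
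$$E_0=\emptyset,\qquad F_i=E_{i-1}^+\cup N_i,\qquad E_i=F_i^{\sigma_i}. \tag{3}$$

We need a known property of Gaussian smoothing, which is a form of Wang's dimension-free Harnack inequality [20]. We include its short proof.

**Lemma 6.** *Let $A\subseteq\mathbb R^n$ have positive measure, let $s>0$, and let $\Phi(w)=\Pr[w+\sqrt s\,\xi\in A]$. Then $g=\sqrt{2\ln(1/\Phi)}$ is $(1/\sqrt s)$-Lipschitz.*

*Proof.* Let $x=\|w'-w\|_2/\sqrt s$. It suffices to show that $g(w')\ge g(w)-x$ when $g(w)>x>0$. The density of the Gaussian centered at $w'$, relative to the one centered at $w$, has $q$-th moment $e^{q(q-1)x^2/2}$. For $q>1$, Hölder's inequality gives
$$\Phi(w')\le\Phi(w)^{1-1/q}\,e^{(q-1)x^2/2}.$$
With $q=g(w)/x$, the right side equals $e^{-(g(w)-x)^2/2}$. ∎

**Lemma 7.** *Let $N_1,\dots,N_{M+2}$ be any exception maps of density at most $\eta$. Then all maps $E_i$ and $F_i$ in (3), for $i\le M+2$, have density at most $1/4$.*

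*Proof.* For $1\le r\le i$ and a direction $u$, put
$$s_{r,i}=\sigma_r^2+\dots+\sigma_i^2,\qquad \Phi^u_{r,i}(w)=\Pr\big[u\in N_r(w+\sqrt{s_{r,i}}\,\xi)\big].$$
Let $g^u_{r,i}=\sqrt{2\ln(1/\Phi^u_{r,i})}$, with value $\infty$ when $\Phi^u_{r,i}$ vanishes. For $r<i$, the convolution rule for Gaussians gives
$$\Phi^u_{r,i}(w)=\mathbb E\,\Phi^u_{r,i-1}(w+\sigma_i\xi). \tag{4}$$

Put $\delta=40\sqrt n$ and $b=\sqrt{2\ln M^5}\le3\sqrt k$. Define numbers $\zeta_{r,r}=b$ and, for $i>r$,
$$\zeta'_{r,i}=\zeta_{r,i-1}+\frac{\delta}{\sqrt{s_{r,i-1}}},\qquad
\zeta_{r,i}=\zeta'_{r,i}+2b\min\Big\{1,\frac{\sigma_i}{\sqrt{s_{r,i-1}}}\Big\}+M^{-2}.$$

*Step 1: every exception has a source.* We prove the following two statements by induction on $i$.

- **(F)** If $u\in F_i(w)$, then $u\in N_i(w)$ or $g^u_{r,i-1}(w)\le\zeta'_{r,i}$ for some $r<i$.
- **(E)** If $u\in E_i(w)$, then $g^u_{r,i}(w)\le\zeta_{r,i}$ for some $r\le i$.

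Statement (E) is vacuous for $i=0$. Since $\|40y\|_2=\delta$ for $y\in U$, Lemma 6 and (E) for $i-1$ give (F) for $i$.

Now let $u\in E_i(w)$ and $z=w+\sigma_i\xi$. With probability more than $M^{-3}$, we have $u\in F_i(z)$. Hence one of the $i\le M+2$ alternatives in (F) holds at $z$ with probability more than $M^{-5}=e^{-b^2/2}$. If this alternative is $u\in N_i(z)$, then $g^u_{i,i}(w)\le b$, as required.

Otherwise, for some $r<i$, the function $f(\xi)=g^u_{r,i-1}(w+\sigma_i\xi)$ satisfies
$$\Pr[f(\xi)\le\zeta'_{r,i}]>e^{-b^2/2}. \tag{5}$$
By Lemma 6, $f$ is Lipschitz with constant $L=\sigma_i/\sqrt{s_{r,i-1}}$. If $L\ge1$, then (4) and (5) give
$$g^u_{r,i}(w)^2\le(\zeta'_{r,i})^2+b^2\le\zeta_{r,i}^2 .$$
If $L<1$, then (5) and (C3) give $\mathbb Ef(\xi)\le\zeta'_{r,i}+bL$. Applying (C3) again, we have $f(\xi)\le\zeta'_{r,i}+2bL$ with probability at least $1-M^{-5}$. By (4),
$$g^u_{r,i}(w)^2\le(\zeta'_{r,i}+2bL)^2+4M^{-5}\le\zeta_{r,i}^2 .$$
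This proves (E).

*Step 2: the numbers $\zeta_{r,i}$ are small.* Fix $r$, and group the indices $i>r$ according to $2^p\le i-r<2^{p+1}$, where $0\le p\le k$. For $i$ in group $p$, the indices $r,\dots,i-1$ include a multiple of $2^p$. Hence $\sqrt{s_{r,i-1}}\ge2^p\sigma_0$.

The group consists of at most $2^p$ consecutive integers. Its terms $\delta/\sqrt{s_{r,i-1}}$ therefore sum to at most $\delta/\sigma_0=80k^{3/2}$.

Among $2^p$ consecutive integers, exactly $2^{p-q-1}$ have $\nu(i)=q$ for each $q<p$, and exactly one has $\nu(i)\ge p$. The terms $\min\{1,\sigma_i/\sqrt{s_{r,i-1}}\}$ of the group therefore sum to at most $p/2+1$. Altogether,
$$\zeta_{r,i}\le b+(k+1)\big(80k^{3/2}+b(k+2)\big)+1\le100k^{5/2}.$$
The same bound holds for $\zeta'_{r,i}$.

*Step 3: counting directions.* Since $5000k^5\le n/20$, an inequality $g^u_{r,i}(w)\le100k^{5/2}$ implies $\Phi^u_{r,i}(w)\ge e^{-n/20}$. For fixed $w$, $r$, and $i$, the average of $\Phi^u_{r,i}(w)$ over $u$ is at most $\eta$, because $N_r$ has density at most $\eta$ at every point. So the inequality holds for a set of directions of density at most $\eta e^{n/20}$.

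By (E) and (F), both $E_i(w)$ and $F_i(w)$ have density at most
$$(M+2)\,\eta\,e^{n/20}=4(M+2)M^{19}e^{-n/80}\le\tfrac14 .$$
This proves the lemma. ∎

We can now combine the two steps.

*Proof of Theorem 1.* Put
$$D_i=M^3-\frac{iM^2}{2},\qquad v_i=v_0-2\lambda i+3\sqrt{kn}\sum_{r=1}^i\sigma_r .$$
For $i\le M+2$ we have $D_i>0$, and
$$\sum_{r=1}^i2^{\nu(r)}\le\sum_{q=0}^k2^q\lfloor i/2^q\rfloor\le(k+1)i .$$
The last term of $v_i$ is thus at most $\frac{3n}{2k}(k+1)i\le\lambda i$. Hence $v_i\le v_0-\lambda i$.

We construct maps $N_1,\dots,N_{M+2}$ of density at most $\eta$ such that, with the notation of (3),
$$(z,E_i(z))\text{ has cost at most }v_i\text{ for all }z\in Q_{D_i}. \tag{6}$$
For $i=0$ this holds by admissibility.

Suppose that (6) holds for $i-1$. Apply Lemma 7 with $N_i,N_{i+1},\dots$ empty. It shows that $E_{i-1}^+$ has density at most $1/4$. Lemma 4 then supplies $N_i$ such that $(z,F_i(z))$ has cost at most $v_{i-1}-4\lambda$ on $Q_{D_{i-1}-40}$.

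By Lemma 7 again, $F_i$ has density at most $1/4$. Apply Lemma 5 with $\sigma=\sigma_i$. Since $40+n\sigma_i\le40+n^{3/2}M\le M^2/2$, this gives (6) for $i$.

For $i=M+2$, the pair $(0,E_i(0))$ has cost at most $v_i\le-\lambda$, and $E_i(0)\ne U$ by Lemma 7. This contradicts the bound $v>-1$ noted after Definition 4. Hence (1) fails, so some linear specification is $M$-hard. Lemma 1 gives the bound on rounds. ∎

## 4 Synthesis Engines Modeled as Sampling Learners

The hard specification in Theorem 1 depends only on the prior. This makes it easy to apply the theorem to several kinds of engines.

### 4.1 Stochastic Search

The stochastic solvers of [1, 17, 18] run a Markov chain whose score penalizes violated examples. We model such a solver by an exact draw from a distribution proportional to $\pi(h)\varphi_T(h)$. Here $\pi$ is a fixed prior, $0\le\varphi_T\le1$, and $\varphi_T(h)=1$ whenever $h\models T$. The model also includes an engine that generates programs from a fixed probabilistic grammar or language model and discards those that fail the collected tests.

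**Corollary 1.** *For every admissible $\pi$ there is a linear specification with the following property. Suppose that in each round a learner makes $q$ such draws and proposes one of them, and that the teacher returns one example. Then the probability of convergence within $r\le M$ rounds is at most $rq/M$. The rule for selecting among the draws may know the specification.*

*Proof.* Take $S$ from Theorem 1. The normalizing constant of the distribution is at least $\pi(T)$, so each draw satisfies $S$ with probability at most $\pi(S)/\pi(T)<1/M$. Take a union bound over the $rq$ draws. ∎

Selecting among draws is thus much weaker than combining them. A learner that proposes the weighted majority vote of all consistent hypotheses at least halves $\pi(T)$ with each counterexample. Under the uniform prior on threshold concepts, it needs only $O(nk)$ rounds.

### 4.2 Occam Learners

A *complexity ordering* [13] is a total quasi-order on hypotheses in which each hypothesis has finitely many predecessors. An *Occam learner* proposes a least consistent hypothesis. We call the equivalence classes of the ordering its *levels*. For example, when formulas are compared by size, threshold concepts appear within polynomially many levels.

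**Theorem 2.** *Let $\mathcal H$ be any hypothesis space with a complexity ordering, and suppose that every threshold concept is represented in the lowest $\ell$ levels. Teachers return one example per round.*

*(a) Suppose that these levels contain $K$ hypotheses and $\ell\log_2K\le M$. Then there is a linear specification on which the Occam learner with fresh, uniformly random tie-breaking converges within $r\le M$ rounds with probability at most $2r/M$, for every teacher.*

*(b) Suppose only that $\ell\le M^{1/3}$. Then there are a linear specification and an Occam learner for this ordering that needs more than $M^{1/3}$ rounds on it, for every teacher.*

*Proof.* Hypotheses above level $\ell$ are never proposed on a linear sample, so we discard them.

(a) Give each hypothesis on level $j\in\{1,\dots,\ell\}$ weight $K^{-j}$. The total weight is at most $1$, so after normalization we obtain a prior $\pi$ in which every hypothesis has mass at least $K^{-\ell}\ge2^{-M}$. Let $S$ be an $M$-hard linear specification for $\pi$, and let $T\subseteq S$ with $|T|\le M$.

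One hypothesis on level $j$ weighs at least as much as all higher levels together. The least hypotheses consistent with $T$ therefore carry at least half of $\pi(T)$, and they have equal weights. The fraction of them that satisfy $S$ is at most $2\pi(S)/\pi(T)<2/M$. A union bound over the rounds proves (a).

(b) Keep one representation of each threshold concept. For every linear sample with at most $M^{1/3}$ examples, also keep one least consistent hypothesis. The resulting space $\mathcal H'$ satisfies
$$|\mathcal H'|\le(2M^3+1)^n+(2^{d+1}+1)^{M^{1/3}}\le2^{M^{2/3}}.$$
The proof of (a) applies to $\mathcal H'$ and yields a specification $S$. For each $T\subseteq S$ with $|T|\le M^{1/3}$, some least consistent hypothesis of $\mathcal H'$ violates $S$. By construction, that hypothesis is also least in $\mathcal H$. Let the learner propose it. ∎

### 4.3 Invariant Synthesis

The ICE model [11] allows the teacher to return an implication $x\to x'$ as well as a labeled example. A specification $S$ describes the invariants of a system without transitions, whose initial and bad states are the positive and negative points of $S$.

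If $x\ne x'$, the implication holds for all targets only when $S$ labels $x$ negatively or $x'$ positively. Every honest implication that refutes a hypothesis therefore follows from a single example of $S$. Conditioning on the implication leaves at least as much prior mass as conditioning on that example. Consequently, the lower bound of Theorem 1 also holds for ICE teachers that return one example or implication per round.

## 5 Variations and Limitations

### 5.1 Unique Targets and Larger Samples

The hard specification may have many targets. To obtain a unique target, take a threshold concept $c$ that satisfies $S$, and let the teacher for $c$ answer with an example from $S$ whenever she can. The bound of $M/2$ expected rounds holds for this teacher. If a teacher for $S$ returns up to $q$ examples per round, the proof of Lemma 1 applies to the first $M/q$ rounds.

### 5.2 Limitations

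Some assumption on the prior is necessary. Darnstädt et al. [9] construct order compression schemes of size at most the VC dimension for Dudley classes, which include threshold functions. Such a scheme lists hypotheses $h_1,h_2,\dots$ so that every linear sample $S$ has a subset $T$ of size $O(d)$ with the same first consistent hypothesis. The prior $\pi(h_i)\propto2^{-i}$ then satisfies $\pi(S)\ge\pi(T)/2$. Theorem 1 shows that every prior with this property must give some threshold concept mass below $2^{-M}$.

For the same reason, the bounds for every teacher cannot extend to Occam learners with arbitrary prescribed total orders. We do not settle whether some total order on arbitrary Boolean functions learns threshold functions in polynomially many rounds against an *adversarial* teacher.

Our results also do not cover engines that retrain their prior on the counterexamples, or Markov chains that are stopped far from equilibrium. Nor do they cover learners that choose a new distribution in each round, such as those of Braverman et al. [5]. Finally, we have not optimized the constants or the exponent $1/5$.

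## 6 Conclusions

A fixed bias on hypotheses suffices for convergence, and enlarging the hypothesis space can sometimes make convergence fast. We have shown that this remedy is unavailable to sampling learners for linear threshold functions. Over any hypothesis space, and for any prior giving threshold functions mass at least $2^{-M}$, some realizable specification requires $\Omega(M)$ counterexamples in expectation, where $M=2^{\Theta(d^{1/5})}$. A polynomial guarantee requires the learner to do more than sample from such a prior, for instance by combining several consistent hypotheses into a new one.
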